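# AN AVERAGED HÖLDER ESTIMATE FOR REVERSIBLE MARKOV CHAINS ON GRAPHS WITH AN EXCLUDED MINOR

Claude

*Autonomous unpublished manuscript*

Consider a finite reversible Markov chain, run in continuous time, whose graph has no $K_h$ minor. Choose two states a time $t$ apart on a stationary trajectory. We show that the time-$T$ distributions from these states are, on average, within $C_\theta(t\log h/T)^\theta$ in variation distance, for every $0<\theta<\frac12$. Nothing is assumed about the number of states, the degrees or the weights. The exponent cannot exceed $\frac12$, and the factor $\log h$ has the right order. It follows that on planar graphs a Poincaré inequality bounds the distance to stationarity, averaged over the starting point, with no volume factor.

## 1. Introduction.

**A. *Basic notation.*** Throughout, $P$ is an irreducible transition matrix on a finite set $V$, reversible with respect to $\pi$, and $P_t=e^{-t(I-P)}$. Every finite reversible chain in continuous time has this form after a change of time unit. Write $(X_t)_{t\in\mathbb R}$ for the stationary process, $X[a,b]$ for the set of states it visits during $[a,b]$, and $\|\cdot\|$ for variation distance. The Dirichlet form is
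$$\mathcal E(f,f)=\tfrac12\sum_{x,y}\pi(x)P(x,y)(f(x)-f(y))^2,$$
and $\lambda$ is the spectral gap. The letters $C,c$ denote positive absolute constants.

The *graph* $G$ of the chain joins distinct $x,y$ when $P(x,y)>0$. It has a *$K_h$ minor* if it contains $h$ disjoint connected sets with an edge between each two. Trees exclude $K_3$, planar graphs exclude $K_5$, and graphs of genus $g$ exclude $K_h$ for some $h\le C\sqrt{g+1}$.

Diaconis and Stroock (1991) bound $1/\lambda$ by a geometric quantity $\kappa$, computed from a system of paths in $G$. Their Proposition 3, averaged over the starting point, then gives
$$d(T):=\sum_x\pi(x)\|P_T(x,\cdot)-\pi\|\le\tfrac12|V|^{1/2}e^{-T/\kappa}.\tag{1.1}$$
Geometry enters (1.1) only through the exponent. This paper shows that geometry can also replace the factor $|V|^{1/2}$. The reason is a smoothness property of $P_T$ that holds at all times, including those long before equilibrium.

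**B. *The regularity estimate.*** The chain supplies its own notion of nearness: $X_0$ and $X_t$ are near on the time scale $t$. The corresponding modulus of continuity of $P_T$ is
$$\Omega(t,T)=\sum_{x,y}\pi(x)P_t(x,y)\,\|P_T(x,\cdot)-P_T(y,\cdot)\|.$$

**THEOREM 1.** *Suppose the graph of a finite irreducible reversible chain has no $K_h$ minor, where $h\ge3$. If $t>0$, $m\ge2$ and $T=mt\log h$, then*
$$\Omega(t,T)\le C\,\frac{(\log m)^4}{\sqrt m}.\tag{1.2}$$

The proof occupies Sections 3 and 4. Section 2 shows that $\sqrt m$ and $\log h$ are optimal, and that neither reversibility nor the average over $x$ can be dropped. Whether some power of $\log m$ is needed is left open.

REMARK. By convexity, (1.2) also bounds $\sum_x\pi(x)\|P_{T+t}(x,\cdot)-P_T(x,\cdot)\|$. Taking $t=1$ gives a gradient estimate across a typical edge, since $P_1\ge P/e$.

Because the constant is absolute, the estimate passes to infinite networks.

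**COROLLARY 1.** *Let a random rooted, locally finite, connected network be a local weak limit of finite networks with no $K_h$ minor, each rooted according to its stationary distribution. Then (1.2) holds with the average over $x$ replaced by expectation at the root. Almost surely, every bounded harmonic function on the network is constant.*

PROOF. The number of jumps is Poisson. Hence $\sum_yP_t(x,y)\|P_T(x,\cdot)-P_T(y,\cdot)\|$ is a uniform limit of bounded continuous functions of finite balls about the root $x$, and (1.2) passes to the limit. This sum decreases in $T$, so it tends to zero almost surely. Thus $\|P_T(x,\cdot)-P_T(y,\cdot)\|\to0$ for every $y$. For bounded $f=P_Tf$ this forces $f(x)=f(y)$. □

**C. *Bounds on variation distance.*** The failure of the Poincaré inequality with constant $t$ is measured by
$$\Phi(t)=\max_{0\le f\le1}\{\operatorname{Var}_\pi(f)-t\,\mathcal E(f,f)\}.$$
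It vanishes for $t\ge1/\lambda$, and in particular at $t=\kappa$.

**PROPOSITION 1.** *For every finite irreducible reversible chain and all $t,T>0$,*
$$\Phi(T)\le d(T)\le4\Phi(t)+4\Omega(t,T).$$

PROOF. For $0\le f\le1$, the inequality $1-z\le e^{-z}$ gives
$$\operatorname{Var}_\pi(f)-T\mathcal E(f,f)\le\operatorname{Cov}(f(X_0),f(X_T))\le d(T).$$

For the upper bound, let $A\subset V$, $f=P_{t/2}1_A$ and
$$b(A)=\mathbb P\{1_A(X_0)\ne1_A(X_t)\}=2\langle1_A,(I-P_t)1_A\rangle_\pi.$$
Then $\operatorname{Var}_\pi(f)=\operatorname{Var}_\pi(1_A)-b(A)/2$. Also $t\mathcal E(f,f)\le b(A)/2$, because $ze^{-z}\le1-e^{-z}$. Therefore
$$\operatorname{Var}_\pi(1_A)\le\Phi(t)+b(A).\tag{1.3}$$

We choose $A$ by correlated sampling, as in Kleinberg and Tardos (2002). Take independent uniform points $(z_i,u_i)$ of $V\times[0,1]$, and let $Y_x$ be the first $z_i$ with $u_i\le P_T(x,z_i)$. Then $Y_x$ has law $P_T(x,\cdot)$, and $\mathbb P\{Y_x\ne Y_y\}$ lies between $\|P_T(x,\cdot)-P_T(y,\cdot)\|$ and twice that distance. Put $A=\{x:Y_x\in S\}$, where $S$ is an independent uniform subset of $V$. Then $\mathbb E\operatorname{Var}_\pi(1_A)\ge d(T)/4$ and $\mathbb E\,b(A)\le\Omega(t,T)$. Take expectations in (1.3). □

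**COROLLARY 2.** *Under the hypotheses of Theorem 1, with $T=mt\log h$,*
$$\Phi(T)\le d(T)\le4\Phi(t)+C\,\frac{(\log m)^4}{\sqrt m}.$$
*In particular, for each $\varepsilon>0$ there is $C_\varepsilon$ such that $d(C_\varepsilon\kappa\log h)\le\varepsilon$.*

On a planar graph, then, time of order $\kappa$ suffices from most starting points, where (1.1) requires $\kappa\log|V|$. Since the estimate is two-sided, it also describes $d$ in terms of the Dirichlet form when the gap is spoiled by sets of negligible mass.

**D. *Related bounds.*** Pointwise Hölder estimates on graphs come from the De Giorgi–Nash–Moser theory. They assume volume doubling and Poincaré inequalities on all balls [Delmotte (1999)]. Under nonnegative curvature, Münch and Salez (2023) obtain a $T^{-1/2}$ gradient estimate, with a constant depending on the smallest transition probability, and use it to bound $d(T)$. A weighted planar graph need satisfy none of these hypotheses.

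The closest precursor of Theorem 1 is the entropy method of Kaimanovich and Vershik (1983), in the averaged form of Benjamini, Duminil-Copin, Kozma and Yadin (2015). For a general reversible chain it gives a bound of order $(t\log|V|/T)^{1/2}$. Up to the logarithm in (1.2), Theorem 1 replaces $|V|$ by $h$. Section 4 adapts that method to a setting in which the entropy itself has no uniform bound.

Benjamini and Schramm (2001) prove recurrence for limits of planar graphs of bounded degree. Angel, Hutchcroft, Nachmias and Ray (2018) obtain the Liouville property for limits of planar maps with finite expected degree. Corollary 1 allows arbitrary conductances and gives a rate. Ding, Lee and Peres (2013) prove another estimate that is uniform over planar graphs, a diffusive upper bound on stationary displacement. Intersections of trajectories are related to the Liouville property by Benjamini, Curien and Georgakopoulos (2012), and to mixing by Peres, Sauerwald, Sousi and Stauffer (2017).

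Wolfer and Alquier (2024) replace the volume in bounds such as (1.1) by a Rényi entropy of $\pi$. From the worst starting point, a factor $\log|V|$ in the mixing time can be necessary even on planar graphs [Lee and Qin (2012)].

## 2. Examples.

These examples show which features of Theorem 1 are forced.

EXAMPLE 2.1 (The circle). Take simple random walk on a cycle much longer than $\sqrt T$. Let $t\to\infty$ with $T/t\ge1$ fixed. By the central limit theorem, the lower limit of $\Omega(t,T)$ is at least the mean distance between normal laws of variance $T$ whose centers differ by an $N(0,t)$ variable. This is at least $c\sqrt{t/T}$. So the exponent $\frac12$ cannot be increased.

EXAMPLE 2.2 (Drift). Take a walk on a long path with a fixed drift toward one end, started at the other end $x$. Let $t=T^{2/3}$. By time $t$ the walk has moved much farther than $\sqrt T$, so $\|P_T(x,\cdot)-P_T(X_t,\cdot)\|\to1$ in probability although $t/T\to0$. Thus (1.2) fails for individual starting points. On a long cycle with drift the same happens from every point, so reversibility is needed too.

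EXAMPLE 2.3 (The star). Simple random walk on a star with $N$ leaves has $\lambda=1$, and $d(T)$ is small after a bounded time. From a leaf, however, the walk has not moved by time $T$ with probability $e^{-T}$. Its relative entropy with respect to $\pi$ is therefore at least $e^{-T}\log(2N)-\log2$, and its $\chi^2$ distance is larger still. The leaves carry half the mass. Hence Corollary 2 cannot be obtained by bounding $L^2$ distance or relative entropy, even with the whole spectrum in hand.

EXAMPLE 2.4 (Any graph with a large clique minor). Let $G$ be connected and have a $K_h$ minor, with $h$ larger than an absolute constant. We construct a chain with graph $G$, and times $T\ge ct\log h$, for which $\Omega(t,T)\ge\frac18$.

Choose a cubic expander $H$ on $k$ vertices, where $h/2\le k\le h$. Partition $V$ into connected blocks $B_v$, $v\in H$, so that $B_v$ and $B_w$ are joined by an edge of $G$ whenever $vw\in H$. Mark one such edge for each $vw\in H$. Put $\pi(x)=1/(k|B_v|)$ on $B_v$. Assign conductance $M$ to edges inside blocks, $1/(3k)$ to marked edges and $1/M$ to all other edges. The jump rate from $x$ along an edge is its conductance divided by $\pi(x)$.

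As $M\to\infty$, normalized functions of bounded energy become constant on blocks. Hence $\lambda\ge c$ for large $M$. The stationary chain crosses marked edges at rate 1, and other edges between blocks at a rate tending to 0. Put $T=\frac18\log_2k$. With probability at least $\frac34-o(1)$, the block of $X_T$ is within distance $\frac12\log_2k$ in $H$ of the block of $X_0$. There are at most $3\sqrt k$ such blocks, so $d(T)\ge\frac12$. Proposition 1 with $t=1/\lambda$ gives $\Omega(t,T)\ge\frac18$.

## 3. Random forests and crossing paths.

**A. *Introduction.*** Fix $T$. A *killed walk* $\Gamma$ is the chain run for an independent exponential time with mean $T$. We also write $\Gamma$ for the set it visits. From $x$, its last state has law
$$R(x,\cdot)=\int_0^\infty T^{-1}e^{-u/T}P_u(x,\cdot)\,du.$$
The aim of this section is a rough comparison between rows of $R$.

**PROPOSITION 2.** *Suppose $G$ has no $K_h$ minor, $h\ge3$, and let $s=T/n$ with $n\ge2$ real. Given $(X_0,X_s)$, draw $Y$ from $R(X_s,\cdot)$. Then, for an absolute constant $C_0$,*
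$$\mathbb P\{R(X_s,Y)>(hn)^{C_0}R(X_0,Y)\}\le C\,\frac{(\log n)^2}{\sqrt n}.$$

Let $\operatorname{cap}(S)$ be the probability that a killed walk started from $\pi$ meets $S$. This is increasing in $S$. Set
$$\psi_a(x)=\mathbb P_x\{\operatorname{cap}(\Gamma)<a\}.$$
Write $LE(\Gamma)$ for the chronological loop erasure of $\Gamma$. Two published facts about it will be used.

The first is the algorithm of Wilson (1996), rooted at a cemetery state; see also Avena and Gaudillière (2018). It produces a random rooted spanning forest of $G$. Let $\ell_x$ be the path from $x$ to its root, and $A_x$ the tree containing $x$. Given the paths from any set of points, with union $F$, the path $\ell_x$ can be generated from a fresh killed walk $\Gamma$ started at $x$. If $\Gamma$ avoids $F$, then $\ell_x=LE(\Gamma)$ and it lies in a new tree. Otherwise $x$ joins the tree that $\Gamma$ meets first. In particular, the root of $A_x$ has law $R(x,\cdot)$. The forest is always taken independent of $(X_t)$.

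The second is Lemma 1.2 of Lyons, Peres and Schramm (2003). If $\Gamma,\Gamma'$ are independent transient Markov chains with the same transition probabilities and arbitrary starting states, then
$$\mathbb P\{\Gamma\cap\Gamma'\ne\varnothing\}\le2^8\,\mathbb P\{\Gamma\cap LE(\Gamma')\ne\varnothing\}.\tag{3.1}$$
This covers killed chains. After its death, send each chain along a uniform choice among many disjoint infinite rays, and let the number of rays tend to infinity.

We will show that $X_s$ usually lies in one of a few trees determined by $X_0$. Otherwise, joining sampled points to the trees they reach would draw a dense graph inside $G$. The drawing has few crossings when the trees are heavy compared with the capacities of the joining paths. Sections 3B and 3C show that this is typical, and Section 3D counts the crossings. Masses and capacities may range over arbitrarily many orders of magnitude, so the sampling rate must depend on the point. The excluded minor is used only in Section 3D.

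**B. *Trees are heavy.***

**LEMMA 1.** *For all $x\in V$, $a>0$ and $0<\varepsilon<1$,*
$$\mathbb P\{\pi(A_x)\le\varepsilon^3a\}\le e\,(\psi_a(x)+257\varepsilon).$$

PROOF. Put $u=1/(\varepsilon^3a)$. Take a Poisson sample with intensity $u\pi$, independent of the forest, and let $F$ be the union of the paths $\ell_z$ from the sampled points. Let $\Gamma$ and $\Gamma'$ be further independent killed walks, started at $x$ and at a point $x'$ with law $\pi$.

By Wilson's algorithm, $\Gamma$ avoids $F$ with the same probability that $A_x$ contains no sampled point. Hence
$$\mathbb P\{\pi(A_x)\le1/u\}\le e\,\mathbb E e^{-u\pi(A_x)}=e\,\mathbb P\{\Gamma\text{ avoids }F\}.\tag{3.2}$$

Let $M=\pi\{z:\ell_z\cap\Gamma\ne\varnothing\}$. Applying the algorithm at $x'$ gives
$$\begin{aligned}\mathbb P\{\Gamma,\Gamma'\text{ avoid }F,\ \Gamma\cap LE(\Gamma')\ne\varnothing\}&\le\mathbb P\{\Gamma\text{ avoids }F,\ \Gamma\cap\ell_{x'}\ne\varnothing\}\\&=\mathbb E[Me^{-uM}]\le1/u.\end{aligned}$$
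Condition on $F$, on $x'$ and on both walks avoiding $F$. The walks are then independent killed Markov chains governed by the same Doob transform. So (3.1) yields
$$\mathbb P\{\Gamma,\Gamma'\text{ avoid }F,\ \Gamma\cap\Gamma'\ne\varnothing\}\le2^8/u.\tag{3.3}$$

Now fix $F$, and let $U$ be the set of states from which a killed walk avoids $F$ with probability at least $\varepsilon$. We claim that, for $S\subset U$,
$$\mathbb P\{\Gamma'\text{ meets }S\text{ and avoids }F\mid F\}\ge\varepsilon^2\operatorname{cap}(S).$$
By the strong Markov property, with probability at least $\varepsilon\operatorname{cap}(S)$ the walk $\Gamma'$ meets $S$ and avoids $F$ after its first visit to $S$, hence also after its last. Time reversal preserves the law of $\Gamma'$. So with at least the same probability it reaches $S$ before $F$. A second use of the strong Markov property proves the claim.

Since $U$ is disjoint from $F$, the claim with $S=\Gamma$ and (3.3) give
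$$\mathbb P\{\Gamma\subset U,\ \operatorname{cap}(\Gamma)\ge a\}\le\frac{2^8}{u\varepsilon^2a}=256\varepsilon.$$
Stopping $\Gamma$ at its first visit outside $U$ shows that $\mathbb P\{\Gamma\not\subset U,\ \Gamma\text{ avoids }F\}\le\varepsilon$. Thus $\Gamma$ avoids $F$ with probability at most $\psi_a(x)+257\varepsilon$. Insert this in (3.2). □

**C. *Choosing a scale.*** A short piece of trajectory seldom has larger capacity than the long piece that follows it. We need this to remain true when the first capacity is rounded up to one of a few values determined by $X_0$. The square root in the next lemma is analogous to the one in the record probabilities of Sparre Andersen (1954).

Keep $s=T/n$, and let $\mathcal Q=\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}$. For $\sigma>0$ and $q\in\mathcal Q$, define the quantile
$$a_q^\sigma(x)=\max\{a:\mathbb P_x\{\operatorname{cap}(X[0,\sigma])\ge a\}\ge q\}.$$
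Let $E_q^\sigma$ be the event that $q$ is the largest element of $\mathcal Q$ with $\operatorname{cap}(X[0,\sigma])\le a_q^\sigma(X_0)$. The capacity exceeds $a_q^\sigma(x)$ with $\mathbb P_x$-probability less than $q$. Therefore
$$\mathbb P_x(E_q^\sigma)\le2q,\qquad\mathbb P_x\Big(\bigcup_qE_q^\sigma\Big)\ge1-\frac1n.\tag{3.4}$$

**LEMMA 2.** *With this notation,*
$$\sum_{q\in\mathcal Q}\mathbb E\big[1_{E_q^s}\,\psi_{a_q^s(X_0)}(X_s)\big]\le C\,\frac{(\log n)^2}{\sqrt n}.$$

PROOF. Fix $q$ and write $\phi=a_q^{2s}$. We first show that
$$\mathbb E\,\psi_{\phi(X_0)}(X_0)^2\le\frac{C\log n}{qn}.\tag{3.5}$$
Cut the time axis at the points of an independent Poisson process of rate $1/T$, and let $I$ be the interval containing 0. Given $X_0$, the forward and backward trajectories within $I$ are independent killed walks. The left side of (3.5) is the probability that both have capacity less than $\phi(X_0)$.

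Call the multiples of $2s$ *sample times*. The *rank* of a sample time $v$ is the number of sample times $w$ in its interval with $\phi(X_w)\ge\phi(X_v)$. Each interval contains at most $2k$ sample times of rank at most $2k$. By stationarity, time 0 has rank at most $2k$ with probability at most $2k\cdot2s/T=4k/n$.

If the rank of 0 is larger, one of the two walks completes $k$ segments of length $2s$ that start at sample times where $\phi\ge\phi(X_0)$. Given the earlier part of that walk, each such segment has capacity at least $\phi(X_0)$ with probability at least $q$. The left side of (3.5) is therefore at most $4k/n+2(1-q)^k$. Take $k=\lceil q^{-1}\log n\rceil$ to obtain (3.5).

Since $\psi_a$ increases with $a$, (3.4) and (3.5) give
$$\mathbb E\,\psi_{\operatorname{cap}(X[0,2s])}(X_0)^2\le\frac1n+\sum_{q\in\mathcal Q}2q\,\frac{C\log n}{qn}\le\frac{C(\log n)^2}n.\tag{3.6}$$
Given $(X_0,X_s)$, the backward segment $X[-s,0]$ has capacity at least $a_q^s(X_0)$ with probability at least $q$. Reversing time in (3.6), we conclude that
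$$q\,\mathbb E\,\psi_{a_q^s(X_0)}(X_s)^2\le\mathbb E\,\psi_{\operatorname{cap}(X[-s,s])}(X_s)^2\le\frac{C(\log n)^2}n.$$
By Cauchy–Schwarz and (3.4), each term in the lemma is at most $C\log n/\sqrt n$. There are at most $C\log n$ terms. □

**D. *Counting crossings.*** We need a density bound for drawings in which only edges with a common endpoint may cross. Passing to a subdivision to handle such crossings is a known device; compare Korhonen and Lokshtanov (2024).

**LEMMA 3.** *Suppose $G$ has no $K_h$ minor. Let $H$ be a finite simple graph whose edges $e$ are assigned connected sets $S_e\subset V$, in such a way that $S_e$ meets $S_{e'}$ exactly when $e$ and $e'$ share an endpoint. Then each edge of $H$ can be charged to one of its endpoints so that no vertex receives more than $D=Ch^4$ edges.*

PROOF. Average degree at least $Ck^2$ forces a subdivision of $K_k$ [Komlós and Szemerédi (1996); Bollobás and Thomason (1998)]. Take $k=h^2$. If a subgraph of $H$ has average degree at least $Ch^4$, then $H$ contains a subdivision of $K_h$ in which every edge becomes a path of length at least 3.

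For each of its $h$ branch vertices $v$, let $B_v$ be the union of the sets $S_e$ over the edges of the subdivision at $v$. These sets are connected and pairwise disjoint. For the path from $v$ to $w$, let $B_{vw}$ be the union of the $S_e$ over all its edges except the first and last. This set is connected, meets $B_v$ and $B_w$, and meets no other set just defined. Enlarge $B_v$ by the interior of a shortest path in $B_{vw}$ from $B_v$ to $B_w$. Doing this for each pair produces a $K_h$ minor of $G$.

So every nonempty subgraph of $H$ has a vertex of degree less than $D$. Remove such vertices one at a time, charging each with its remaining edges. □

The next argument is a weighted form of the random sampling proof of the crossing lemma of Ajtai, Chvátal, Newborn and Szemerédi (1982). Crossings of random paths are used in a related way for eigenvalues by Biswal, Lee and Rao (2010), and for separators by Matoušek (2014).

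**LEMMA 4.** *Suppose $G$ has no $K_h$ minor, and let $0<\varepsilon\le\frac12$. There is $\delta\ge c\,\varepsilon^7h^{-8}$ such that, for every function $a:V\to(0,\infty)$, the event*
$$\operatorname{cap}(X[0,s])\le a(X_0),\qquad\pi(A_{X_s})\ge\varepsilon^3a(X_0),\qquad P_s(X_0,A_{X_s})\le\delta\tag{3.7}$$
*has probability at most $8\varepsilon$.*

PROOF. With $D\ge1$ as in Lemma 3, set
$$u=\varepsilon^2/D,\qquad N=\lceil D^2/\varepsilon^6\rceil,\qquad p=D/(N\varepsilon),\qquad\delta=\varepsilon/N.$$
Note that $p\le1$. Call a trajectory $\gamma$ of duration $s$ *bad* if it satisfies (3.7), and let $b$ be the probability of (3.7). Write $\gamma_-$ and $\gamma_+$ for the first and last states of $\gamma$, and put $S_\gamma=\gamma\cup\ell_{\gamma_+}$. Two bad trajectories *conflict* if they end in different trees and their sets $S_\gamma$ meet.

Let $\gamma,\gamma'$ be independent stationary trajectories. We claim that
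$$\mathbb E\left[\frac{1\{\gamma,\gamma'\text{ conflict}\}}{\max(a(\gamma_-),a(\gamma'_-))}\right]\le5.\tag{3.8}$$
Paths in different trees are disjoint. So in a conflict, either $\gamma'$ meets $\gamma$, or $\ell_{\gamma'_+}$ meets $\gamma$, or $\ell_{\gamma_+}$ meets $\gamma'$. Given $\gamma$, the first event has probability at most $e\operatorname{cap}(\gamma)$, because $s\le T$. The second has probability at most $\operatorname{cap}(\gamma)$, because $\ell_{\gamma'_+}$ is distributed as the loop erasure of a killed walk from $\pi$. A bad $\gamma$ has $\operatorname{cap}(\gamma)\le a(\gamma_-)$, and the third event is symmetric to the second. The left side of (3.8) is thus at most $e+2$.

Now make the following choices, independently of the forest. Place *sources* in $V$ according to a Poisson process with intensity $u\pi(x)/a(x)$. From each source run $N$ independent trajectories of duration $s$, called its *arms*. A source at $x$, and each of its arms, has *weight* $a(x)/u$. The expected total weight of the sources is 1.

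Retain each tree independently with probability $p$. Call an arm *active* if it is bad and ends in a retained tree. The active arms have expected total weight $Npb$. We discard two kinds of them.

(a) Discard an active arm if another arm of the same source ends in the same tree. By the last condition in (3.7), the expected weight lost is at most $Np\cdot N\delta$.

(b) Discard an active arm from a source at $x$ if it conflicts with an active arm of another source, at a point $x'$ with $a(x')\ge a(x)$. The two trees are distinct, so both are retained with probability $p^2$. Summing over ordered pairs of sources and using (3.8), the expected weight lost is at most $5N^2p^2u$.

The surviving arms are the edges of a simple bipartite graph between sources and retained trees. Edges with a common endpoint have sets $S_\gamma$ that meet, at the source or at the root. By (b), all other pairs of these sets are disjoint. So Lemma 3 applies.

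The edges charged to sources have expected total weight at most $D$. By the second condition in (3.7), an edge charged to a tree $A$ has weight at most $\pi(A)/(\varepsilon^3u)$. The retained trees have expected total mass $p$. Hence
$$Npb-N^2p\delta-5N^2p^2u\le D+\frac{Dp}{\varepsilon^3u}.$$
Dividing by $Np$,
$$b\le N\delta+5Npu+\frac D{Np}+\frac D{N\varepsilon^3u}\le8\varepsilon.\qquad\square$$

**E. *Proof of Proposition 2.*** Take $\varepsilon=1/n$, and let $\delta$ be as in Lemma 4. Apply Lemma 1 conditionally on the trajectory up to time $s$, and then use (3.4) and Lemma 2. Outside an event of probability $C(\log n)^2/\sqrt n$, some $q\in\mathcal Q$ satisfies
$$\operatorname{cap}(X[0,s])\le a_q^s(X_0),\qquad\pi(A_{X_s})\ge\varepsilon^3a_q^s(X_0).$$
Applying Lemma 4 to each of the functions $a_q^s$ gives
$$\mathbb P\{P_s(X_0,A_{X_s})\le\delta\}\le C\,\frac{(\log n)^2}{\sqrt n}.\tag{3.9}$$

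We may take $Y$ to be the root of $A_{X_s}$. For any $x,y$, Markov's inequality gives
$$\mathbb P\{y\text{ is a root and }P_s(x,A_y)>\delta\}\le\frac{(P_sR)(x,y)}\delta\le\frac{e\,R(x,y)}\delta.$$
Given $X_0=x$ and $X_s=x'$, sum this over the states $y$ with $R(x',y)>(n/\delta)R(x,y)$. The sum is at most $e/n$. Since $n/\delta\le(hn)^{C_0}$ for a suitable $C_0$, this and (3.9) prove the proposition. □

## 4. Proof of Theorem 1.

Proposition 2 compares two distributions only up to a large factor. But it applies at every lag, and a likelihood ratio that stays below $K$ can change appreciably only about $\log K$ times. We apply this observation to the final position of a killed walk, together with a blurred record of its lifetime. The blur is then removed.

**A. *A blurred kernel.*** Let $\zeta$ be exponential with mean $T$ and $W$ uniform on $[0,1]$, independent of each other and of the chain. Let $\nu_x^\tau$ be the law of $(X_\zeta,\zeta+\tau W)$ when $X_0=x$. Let $\Theta_t$ shift the second coordinate by $t$. Write
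$$n=T/t=m\log h\ge2,\qquad\omega(m)=(\log m)^4/\sqrt m.$$

**LEMMA 5.** *Under the hypotheses of Theorem 1,*
$$\mathbb E\|\nu_{X_0}^{2t}-\Theta_t\nu_{X_t}^{2t}\|\le C\omega(m).$$

PROOF. Put $O=(X_\zeta,\zeta+2tW)$. Let $\xi_i=X_{it}$ if $\zeta>it$, and let $\xi_i$ be a cemetery state otherwise. Let $f_i$ be the conditional density of $O$ given $\xi_0,\dots,\xi_i$, evaluated at $O$. Densities are taken with respect to counting measure times Lebesgue measure. Set
$$\Delta_i=(1-f_i/f_{i+1})_+.$$
Then $\mathbb E\Delta_i$ is the mean variation distance between two successive conditional laws of $O$. Lack of memory and stationarity give
$$\mathbb E\Delta_i=e^{-i/n}\,\mathbb E\Delta_0,\qquad\mathbb E\Delta_0\ge e^{-1/n}\,\mathbb E\|\nu_{X_0}^{2t}-\Theta_t\nu_{X_t}^{2t}\|.\tag{4.1}$$

We first bound the growth of $f_i$. Let $1\le k\le n/2$. On $\{\zeta>kt\}$, which has probability at least $1-k/n$, the blur ensures
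$$f_k\le R(X_{kt},X_\zeta)/(2t).$$
On the other hand,
$$\mathbb P\{f_0<R(X_0,X_\zeta)/(n^2T)\}\le3/n.$$
Indeed, the second coordinate of $O$ exceeds $nT$ with probability at most $2/n$, and integration over $V\times[0,nT]$ contributes at most $1/n$. Put $K=n^3(hn)^{C_0}$. Proposition 2 with $s=kt$ now gives
$$\mathbb P\{f_{i+k}>Kf_i\}\le C\sqrt{k/n}\,\log^2(n/k)\tag{4.2}$$
for $i=0$. It holds for all $i$, since the process starts afresh on $\{\zeta>it\}$ and $f_{i+k}=f_i$ otherwise.

Next, Bayes' rule shows that $\mathbb E[f_i/f_{i+1}\mid O,\xi_0,\dots,\xi_i]\le1$. For $r>0$,
$$\frac{2\sqrt r}{1+r}=\Big(1-\Big(\frac{1-r}{1+r}\Big)^2\Big)^{1/2}\le e^{-(1-r)_+^2/8}.$$
Applying this with $r=f_j/f_{j+1}$ and conditioning successively,
$$\mathbb E\Big[\sqrt{f_i/f_{i+k}}\,\exp\Big(\frac18\sum_{j=i}^{i+k-1}\Delta_j^2\Big)\Big]\le1.\tag{4.3}$$
Call an interval $I$ of indices *rough* if
$$\sum_{j\in I}\Delta_j^2>\Lambda:=4\log K+8\log n.$$
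By (4.2) and (4.3), an interval of length $k\le n/2$ is rough with probability at most $C\sqrt{k/n}\log^2(n/k)$. Since $\Delta_j\le1$, intervals of length at most $\Lambda$ are never rough.

Let $L$ be the power of 2 in $(n/4,n/2]$. Partition $\{0,\dots,L-1\}$ into maximal dyadic intervals that are not rough. On each such $I$, Cauchy–Schwarz gives $\sum_I\Delta_j\le\sqrt{|I|\Lambda}$. Each such $I$ is either the whole range or half of a rough interval. Therefore
$$\frac1L\sum_{j<L}\mathbb E\Delta_j\le\sqrt{\frac\Lambda L}+C\sum_k\sqrt{\frac kn}\,\log^2\!\Big(\frac nk\Big)\sqrt{\frac\Lambda k},$$
where $k$ runs over the powers of 2 in $(\Lambda,L]$.

Finally, $\log h\le\Lambda\le C\log h\log m$. So the sum has at most $C\log m$ terms, each with $n/k\le m$, and $\Lambda/n\le C(\log m)/m$. The right side is at most $C\omega(m)$, and (4.1) completes the proof. □

**B. *Removing the blur.*** By reversibility, Lemma 5 also holds with $X_0$ and $X_t$ interchanged. Shift that version by $t$ and add the two. The triangle inequality gives
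$$\mathbb E\|\nu_{X_0}^{2t}-\Theta_{2t}\nu_{X_0}^{2t}\|\le C\omega(m).\tag{4.4}$$
Since $\nu_x^{4t}=\frac12(\nu_x^{2t}+\Theta_{2t}\nu_x^{2t})$, the same bound holds for $\mathbb E\|\nu_{X_0}^{4t}-\nu_{X_0}^{2t}\|$.

Keep $T$ fixed, and apply this with $(t,m)$ replaced by $(2^{-j}t,2^jm)$ for $j\ge1$. The measure $\nu_x^0$ has a density, so $\nu_x^\tau\to\nu_x^0$ in variation distance as $\tau\to0$. Hence
$$\mathbb E\|\nu_{X_0}^{2t}-\nu_{X_0}^0\|\le C\sum_{j\ge1}\omega(2^jm)\le C\omega(m).$$
Thus Lemma 5 and (4.4) remain true with $\nu^0$ in place of $\nu^{2t}$. Using the first at lag $t$ and the second at lag $t/2$,
$$\mathbb E\|\nu_{X_0}^0-\nu_{X_t}^0\|\le\mathbb E\|\nu_{X_0}^0-\Theta_t\nu_{X_t}^0\|+\mathbb E\|\Theta_t\nu_{X_t}^0-\nu_{X_t}^0\|\le C\omega(m).$$
The distance between two rows of $P_u$ decreases in $u$, so
$$\|\nu_x^0-\nu_y^0\|=\int_0^\infty T^{-1}e^{-u/T}\|P_u(x,\cdot)-P_u(y,\cdot)\|\,du\ge(1-e^{-1})\|P_T(x,\cdot)-P_T(y,\cdot)\|.$$
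This proves (1.2). □
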